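# Matrix Completion in Group Testing from Outcomes Alone: The Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing finds a few defective items by means of pooled tests, which are described by a measurement matrix $\mathbf M$. Tran and Bui studied how to complete $\mathbf M$ from a copy $\mathbf G$ with missing entries, given samples $\mathbf X$ and outcomes $\mathbf Y=\mathbf M\odot\mathbf X$. We ask how tests can be traded for samples when $\mathbf X$ is unknown as well.

For Bernoulli designs we determine this trade-off with its exact constants. We compute the limiting conditional entropy of $(\mathbf M,\mathbf X)$ given $(\mathbf G,\mathbf Y)$, and show that both factors can be recovered almost exactly inside a region defined by two linear inequalities. Outside it, no constant fraction of the missing ones can be found. When every entry is missing, this gives the sharp threshold for random sparse Boolean matrix factorization with an inner dimension polynomially larger than both sides of $\mathbf Y$.

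## I. Introduction

In group testing, a test is a subset of $n$ items, and it is positive when it contains a defective item. A design with $t$ tests is a matrix $\mathbf M\in\{0,1\}^{t\times n}$. Running it on $s$ defective sets, the columns of $\mathbf X\in\{0,1\}^{n\times s}$, produces the Boolean product $\mathbf Y=\mathbf M\odot\mathbf X$. In matrix completion in group testing (MCGT) [1], one sees $\mathbf X$, $\mathbf Y$ and a partly erased copy $\mathbf G$ of $\mathbf M$. Here only $\mathbf G$ and $\mathbf Y$ are seen.

Formally, we keep the random model of [1]. Fix $\theta\in(0,1)$, $\nu>0$ and $q\in(0,1]$. Let $n\to\infty$, $d=n^{\theta+o(1)}$ and $p=\nu/d$. The entries of $\mathbf M$ are independent Bernoulli($p$) variables, and each is erased independently with probability $q$. The columns of $\mathbf X$, called samples, are independent uniform vectors of weight $d$, independent of $(\mathbf M,\mathbf G)$. We assume that the rates

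$$R_X=\lim\frac{d\log(n/d)}{t},\qquad R_M=\lim\frac{qnp\log(1/p)}{s}$$

are positive and finite. They are the entropies of $\mathbf X$ and of the missing entries, per entry of $\mathbf Y$. With $h$ the binary entropy in nats, put

$$\phi(u)=e^{-\nu(1-u)}h(e^{-\nu u}),\qquad \phi'(u)=\nu e^{-\nu(1-u)}\log\frac1{1-e^{-\nu u}}. \tag{1}$$

The function $\phi$ is increasing and concave on $[0,1]$, and $\phi(0)=0$. We show that, up to its boundary, the region where completion is possible is

$$\boxed{R_M<\phi(q),\qquad R_M+R_X<\phi(1).} \tag{2}$$

### A. Motivation

Tests are normally run because the defective sets are unknown, so a laboratory with a damaged pooling record has outcomes but no $\mathbf X$. If $\mathbf G$ suffices to decode each sample, it can decode first and complete afterwards. The difficult case is a design with enough tests for $\mathbf M$ but too few for $\mathbf G$. Each factor then seems to be needed to find the other.

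Region (2) has the shape of a multiple-access capacity region. However, the usual random coding proof needs a known codebook that is independent of the messages. Here each unknown factor is the codebook for the other.

### B. Related work

*1) Group testing.* For a known Bernoulli design, approximate recovery is possible at the counting bound [2], [3]. All-or-nothing transitions were proved in [4], [5], and for constant column weight in [6]. Our Lemma 1 is a version of the standard first moment argument for this setting.

*2) Matrix completion.* Tran and Bui [1] reduce MCGT to one group testing instance per row, which requires $\mathbf X$. Banerjee et al. [7] correct a few misspecified pools from real-valued outcomes. For real matrices, Kabashima et al. [8] used the non-rigorous replica method to predict that blind calibration and dictionary learning are possible at a counting bound. Our result is a rigorous Boolean counterpart of that prediction.

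*3) Boolean matrix factorization.* Chen et al. [9] efficiently factor a random symmetric Boolean product whose inner dimension is smaller than its size. In random intersection graphs, the single label clique theorem [10], [11] identifies planted cliques of polynomial size one at a time. Cliques of constant size are treated in [12].

In our setting $\mathbf Y$ is a union of $n=\Theta(ts/\log^2n)$ rectangles with logarithmic sides. One should not expect a test of individual rectangles to reach (2). For $q=1$, an i.i.d. matrix of the same density has superpolynomially many such rectangles in expectation once $R_M+R_X>\phi'(1)$, and $\phi'(1)<\phi(1)$.

*4) Techniques.* Spread distributions come from [13], [14], and their analysis through a planted model and its posterior from [15]. We also adapt the entropy increment method [16] and the reconstruction from short advice of [17].

### C. Notation

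Binary vectors and matrices are identified with their supports, and $u_+=\max(u,0)$. The abbreviation w.h.p. means with probability $1-o(1)$.

| Notation | Definition |
|---|---|
| $L$, $m$ | $\log n$, $\lceil L^{2/3}\rceil$ |
| $\tau$, $j$, $l$ | A test, an item, a sample index |
| $\mathbf x_l$, $\mathbf y_l$ | Column $l$ of $\mathbf X$, $\mathbf Y$ |
| $\mathbf B$ | The ones of $\mathbf M$ visible in $\mathbf G$ |
| $a$, $b$ | $tp$, $sd/n$ |
| $\rho$ | $R_X-\phi(1)+\phi(q)$ |
| $\Phi$ | $\max\{0,\ R_M-\phi(q),\ R_M+R_X-\phi(1)\}$ |

Note that $a,b=\Theta(L)$, that $tnp,\,sd=\Theta(nL)$, and that $ts=\Theta(nL^2)$. We use three standard facts.

- **(F1)** A random subset of an $N$-set with mean size $u$ has entropy at most $u\log(eN/u)$.
- **(F2)** For any event $\mathcal E$, $P(\mathcal E)\le (D(P\|Q)+\log2)/\log(1/Q(\mathcal E))$.
- **(F3)** For any function $F$, $D(P\|Q)\ge\mathbb E_PF-\mathbb E_Q(e^F-1)$.

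### D. Contributions

1. We compute the limiting conditional entropy of the two factors at all rates (Theorem 1).
2. We prove that (2) is the recovery region, with an all-or-nothing transition. We also find the threshold for recovering $\mathbf X$ alone (Theorem 2).
3. We obtain the exact factor by which not knowing $\mathbf X$ increases the number of samples. In particular, erasures do not raise the test threshold once enough samples are available (Section IV-B).

The results are information-theoretic. We do not give an efficient estimator.

## II. Information gain from a single sample

### A. Information on the defective set

Let $\mathbf x$ be one sample and $\mathbf y=\mathbf M\odot\mathbf x$. In this subsection we also allow $q=0$, so that $\mathbf B=\mathbf M$.

**Definition 1 (Candidate).** A $d$-set $\mathbf x'$ is a *$\delta$-candidate* if $|(\mathbf B\odot\mathbf x')\setminus\mathbf y|\le\delta t$ and $|\mathbf B\odot\mathbf x'|/t$ is within $\delta$ of $1-e^{-\nu(1-q)}$.

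**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ such that, w.h.p., $\mathbf x$ is a $\delta$-candidate and, for all $0\le u\le d$, at most $\exp(t(\rho u/d+\eta))$ of the $\delta$-candidates satisfy $|\mathbf x'\setminus\mathbf x|=u$.*

The proof is in Appendix A. If $\rho<0$, it follows that all $\delta$-candidates differ from $\mathbf x$ in an arbitrarily small fraction of their items when $\delta$ is small.

**Corollary 1.** *Uniformly over random subsets $\mathbf c\subseteq\mathbf x$, with arbitrary dependence on the model,*
$$H(\mathbf x\mid\mathbf B,\mathbf c,\mathbf y)\le\rho_+\,t\,\mathbb E|\mathbf x\setminus\mathbf c|/d+o(t).$$

*Proof.* Reveal whether the event of Lemma 1 holds. If it does, $\mathbf x$ is one of at most $(d+1)\exp(t(\rho_+|\mathbf x\setminus\mathbf c|/d+\eta))$ candidates containing $\mathbf c$. The other case contributes $o(1)\log\binom nd=o(t)$. Let $\eta\to0$. ∎

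### B. Information on the missing entries

We will apply the same argument to both factors. In Lemmas 3 and 4 and Proposition 1 we therefore assume only that $d=n^{\theta+o(1)}$, $dp\to\nu$, $t=\Theta(dL)$ and $s=\Theta(nL/d)$. These assumptions hold, with $1-\theta$ in place of $\theta$, for the *transposed parameters*
$$(t,s,d,p,q)\longmapsto(s,t,k,d/n,1),\qquad k=\lceil np\rceil .$$

**Definition 2 (Regular matrix).** Let $p_1=pq$ and $p_2=p(1-q)$, and let $c_0$ be a large constant. For $\mathbf A\in\{0,1,2\}^{t\times n}$, let $\mathbf A^{(c)}$ be the indicator matrix of the value $c$. We call $\mathbf A$ *regular* if the following hold for $c=1,2$.

- (R1) Every column has at most $c_0L$ nonzero entries.
- (R2) Every row sum of $\mathbf A^{(c)}$ is within $np/L$ of $np_c$.
- (R3) The supports of two distinct rows share at most $c_0(np^2+L)$ items.
- (R4) $\|\mathbf A^{(c)}-p_c\mathbf 1\mathbf 1^\top\|_{\rm op}^2\le np\sqrt L$.

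The value 1 stands for a missing one, and 2 for a visible one. The next lemma is proved in Appendix A.

**Lemma 2.** *W.h.p. $\mathbf M+\mathbf B$ is regular, and $\mathbf X^\top$ is regular for the transposed parameters.*

Now consider any finite joint distribution of a matrix $\mathbf A$, a sequence of items $J=(j_1,\dots,j_d)$ and side information $\Sigma$. Assume that $\Sigma$ determines $\mathbf A^{(2)}$ and whether $\mathbf A$ is regular, and that
$$H(J\mid\mathbf A,\Sigma)\ge dL-O(d). \tag{3}$$
Let $S_i$ be the support of column $j_i$, and set
$$\mathbf y=\bigcup_iS_i,\qquad \sigma_r(\tau)=\max_{i\le r}A_{\tau j_i},\qquad \xi_i=(j_i,\mathbf A(:,j_i)),\qquad \mathcal P_r=(\Sigma,\xi_1,\dots,\xi_r),$$
with $\sigma_0=0$.

**Lemma 3.** *Let $\mathcal B_r\subseteq[n]$ be determined by $(\mathbf A,\Sigma,j_1,\dots,j_{r-1})$. If $\sum_r\mathbb E|\mathcal B_r|=o(dn)$, then $\sum_r\Pr(j_r\in\mathcal B_r)=o(d)$.*

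*Proof.* Choose $r$ uniformly. By (3) and the chain rule, the law of $(r,\mathbf A,\Sigma,j_1,\dots,j_r)$ has divergence $O(1)$ from the law in which $j_r$ is replaced by an independent uniform item. Apply (F2). ∎

The next lemma is the main tool. It shows that parts of columns that cannot be guessed, even in short pieces, contribute fresh entropy to the outcome. It assumes no independence between the columns. The proof is in Appendix B.

**Lemma 4.** *Let $V_i\subseteq S_i\setminus(S_1\cup\dots\cup S_{i-1})$ be a function of $\mathcal P_i$ that is empty when $\mathbf A$ is not regular. Suppose that for every $m$-set $T$ of tests,*
$$\Pr(T\subseteq V_i\mid\mathcal P_{i-1},j_i)\le\exp(-L^{5/4}). \tag{4}$$
*Fix $\varepsilon\in(0,1)$ and put $g_i=-\log\big(1-(1-\varepsilon)(\frac{1-p}{1-p_2})^{d-i}\big)$. Then*
$$H(\mathbf y\mid J,\Sigma)\ge\mathbb E\sum_{i=1}^dg_i\,|\{\tau\in V_i:\sigma_d(\tau)=1\}|-o(t).$$

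## III. On the conditional entropy of the factors

**Theorem 1.** *For all $q\in(0,1]$ and all rates,*
$$\frac{H(\mathbf M,\mathbf X\mid\mathbf G,\mathbf Y)}{ts}\longrightarrow\Phi .$$

To prove this, we reveal as many ones of both factors as can be described cheaply from the observations. What remains satisfies (4), so Lemma 4 applies. Reading $\mathbf Y$ by columns gives one upper bound, and reading it by rows gives another. Whatever was revealed, one of the two bounds is at most $\Phi$.

### A. On reading the outcomes in one direction

Let $\mathbf A$ be regular w.h.p., with $\mathbb E|\operatorname{supp}\mathbf A|=(1+o(1))tnp$. Let $\mathbf X$ have $s$ independent uniform columns of weight $d$, independent of $\mathbf A$. In this subsection, $\mathbf B=\mathbf A^{(2)}$ and $\mathbf Y=(\operatorname{supp}\mathbf A)\odot\mathbf X$.

We work on a finite probability space that also carries an independent uniform ordering $J_l$ of each $\mathbf x_l$. On it, let $\mathbf B\subseteq\mathbf K\subseteq\operatorname{supp}\mathbf A$ and $\mathbf C\subseteq\mathbf X$ be arbitrary random sets. Write $\mathbf c_l$ for column $l$ of $\mathbf C$.

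**Definition 3 (Saturated set).** The set $\mathbf K$ is *saturated* if every random $\mathbf K^+$ on this space with $\mathbf K\subseteq\mathbf K^+\subseteq\operatorname{supp}\mathbf A$ satisfies
$$H(\mathbf K^+\mid\mathbf B,\mathbf K,\mathbf C,\mathbf Y)\ge L^{2/3}\,\mathbb E|\mathbf K^+\setminus\mathbf K| .$$

**Proposition 1.** *If $\mathbf K$ is saturated and $\beta=\mathbb E|\operatorname{supp}\mathbf A\setminus\mathbf K|/(qtnp)$, then*
$$H(\mathbf A,\mathbf X\mid\mathbf B,\mathbf K,\mathbf C,\mathbf Y)\le H(\mathbf A\mid\mathbf B,\mathbf K)+\sum_lH(\mathbf x_l\mid\mathbf B,\mathbf c_l,\mathbf y_l)-\beta\phi(q)ts+o(ts).$$

The proof is in Appendix C.

### B. On combining the two directions

We return to the model of Section I.

**Proposition 2.** *Let $\mathbf B\subseteq\mathbf K^0\subseteq\mathbf M$ and $\mathbf C^0\subseteq\mathbf X$ be functions of $(\mathbf M,\mathbf G,\mathbf X)$ with $H(\mathbf K^0,\mathbf C^0\mid\mathbf G,\mathbf Y)=o(ts)$. There are numbers*
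$$0\le\alpha\le\frac{\mathbb E|\mathbf X\setminus\mathbf C^0|}{sd}\le 1,\qquad 0\le\beta\le\frac{\mathbb E|\mathbf M\setminus\mathbf K^0|}{qtnp}\le 1,$$
*depending on $n$, such that*
$$\frac{H(\mathbf M,\mathbf X\mid\mathbf G,\mathbf Y)}{ts}\le\max(\alpha,\beta)\Phi-(\beta-\alpha)_+\rho_+-(\alpha-\beta)_+R_M+o(1). \tag{5}$$

*Proof.* To transpose the problem we need rows of fixed weight. Obtain $\tilde{\mathbf M}$ from $\mathbf M$ by adding or deleting uniformly random ones until every row has weight $k$. Put
$$\mathbf D=\mathbf M\triangle\tilde{\mathbf M},\qquad\tilde{\mathbf Y}=\tilde{\mathbf M}\odot\mathbf X,\qquad \mathcal O=(\mathbf G,\mathbf Y,\mathbf D,\tilde{\mathbf Y}).$$
We have $\mathbb E|\mathbf D|=O(t\sqrt k)$ and $\mathbb E|\mathbf Y\triangle\tilde{\mathbf Y}|\le b\,\mathbb E|\mathbf D|=o(ts)$. By (F1), $H(\mathcal O\mid\mathbf G,\mathbf Y)=o(ts)$. Order each sample and each row of $\tilde{\mathbf M}$ uniformly at random.

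The resulting probability space is finite. Among all random sets $\mathbf K^0\subseteq\mathbf K\subseteq\mathbf M$ and $\mathbf C^0\subseteq\mathbf C\subseteq\mathbf X$ defined on it, choose a pair maximizing
$$L^{2/3}\,\mathbb E(|\mathbf K|+|\mathbf C|)-H(\mathbf K,\mathbf C\mid \mathcal O).$$
Comparison with $(\mathbf K^0,\mathbf C^0)$ gives $H(\mathbf K,\mathbf C\mid \mathcal O)\le o(ts)+O(nL^{5/3})=o(ts)$. Therefore
$$H(\mathbf M,\mathbf X\mid\mathbf G,\mathbf Y)\le H(\mathbf M,\mathbf X\mid \mathcal O,\mathbf K,\mathbf C)+o(ts).$$
Comparison with $(\mathbf K^+,\mathbf C)$ gives
$$L^{2/3}\,\mathbb E|\mathbf K^+\setminus\mathbf K|\le H(\mathbf K^+\mid \mathcal O,\mathbf K,\mathbf C),$$
and the same holds for enlargements of $\mathbf C$. Removing conditioning only increases the right side. Hence saturation holds in both applications below.

Let $\alpha=\mathbb E|\mathbf X\setminus\mathbf C|/(sd)$ and $\beta=\mathbb E|\mathbf M\setminus\mathbf K|/(qtnp)$. Write $\mathcal H$ for the left side of (5).

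*Columns.* Apply Proposition 1 to $\mathbf A=\mathbf M+\mathbf B$. Bounding its first term by (F1) and its sum by Corollary 1 gives
$$\mathcal H\le\beta R_M+\alpha\rho_+-\beta\phi(q)+o(1). \tag{6}$$

*Rows.* Apply Proposition 1 with the transposed parameters. The roles of $\mathbf A,\mathbf K,\mathbf X,\mathbf C,\mathbf Y$ are played by the transposes of $\mathbf X,\mathbf C,\tilde{\mathbf M},\mathbf K\setminus\mathbf D,\tilde{\mathbf Y}$. By (F1) and concavity, the first term is at most $(\alpha R_X+o(1))ts$ and the sum is at most $(\beta R_M+o(1))ts$. Since $\mathbf M=\tilde{\mathbf M}\triangle\mathbf D$,
$$\mathcal H\le\alpha R_X+\beta R_M-\alpha\phi(1)+o(1). \tag{7}$$

If $\alpha\le\beta$, then (6) implies (5), because $R_M-\phi(q)+\rho_+\le\Phi$. If $\alpha\ge\beta$, then (7) implies (5), because $R_M+R_X-\phi(1)\le\Phi$. ∎

*Proof of Theorem 1.* The upper bound is Proposition 2 with $\mathbf K^0=\mathbf B$ and $\mathbf C^0=\emptyset$.

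For the lower bound, $H(\mathbf M\mid\mathbf G)=(R_M+o(1))ts$ and $H(\mathbf X)=(R_X+o(1))ts$. An entry of $\mathbf Y$ has entropy $\phi(1)+o(1)$. Given the corresponding entry of $\mathbf B\odot\mathbf X$, its entropy is $\phi(q)+o(1)$. Subadditivity gives
$$H(\mathbf M,\mathbf X\mid\mathbf G,\mathbf Y)\ge(R_M+R_X-\phi(1)-o(1))ts$$
and
$$H(\mathbf M,\mathbf X\mid\mathbf G,\mathbf Y)\ge H(\mathbf M\mid\mathbf G,\mathbf X,\mathbf Y)\ge(R_M-\phi(q)-o(1))ts. \tag{8}$$
Entropy is nonnegative, so the theorem follows. ∎

## IV. Bounds for recovery

### A. General bound

**Definition 4.** A factor is *recoverable* if some estimator based on $(\mathbf G,\mathbf Y)$ gets $o(nL)$ entries wrong in expectation. This is a vanishing fraction of the number of ones. For $q=1$, errors are counted after the best permutation of the items.

A set of ones is *hidden* if every list of at most $n^{1+o(1)}$ positions computed from $(\mathbf G,\mathbf Y)$ contains $o(nL)$ of them in expectation, even after the best permutation of the items.

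**Theorem 2.**

*(a) If $R_M<\min\{\phi(q),\phi(1)-R_X\}$, then one draw from the posterior distribution recovers both $\mathbf M$ and $\mathbf X$.*

*(b) If $R_M>\min\{\phi(q),\phi(1)-R_X\}$, then $\mathbf M\setminus\mathbf B$ is hidden.*

*(c) The matrix $\mathbf X$ is recoverable if $R_X<\phi(1)-\min\{\phi(q),R_M\}$, and hidden if the reverse strict inequality holds.*

*Proof.* For (a), Theorem 1 still allows $e^{o(ts)}$ very different factorizations. Appendix D rules this out.

For (b), take a list, which we may assume is a deterministic function of $(\mathbf G,\mathbf Y)$. Let $\mathbf K^0$ consist of $\mathbf B$ and the missing ones found by the list under the best permutation. Let $\mathbf C^0=\emptyset$. By (F1),
$$H(\mathbf K^0\mid\mathbf G,\mathbf Y)\le\log n!+o(nL^2)=o(ts).$$
Since $\Phi>0$, Theorem 1 and (5) force $\max(\alpha,\beta)\to1$ and $(\alpha-\beta)_+\to0$. Thus $\beta\to1$, and $\mathbb E|\mathbf K^0\setminus\mathbf B|=o(nL)$.

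In the first case of (c), either (a) applies or $\rho<0$. If $\rho<0$, output a $\delta$-candidate for each sample, with $\delta\to0$ slowly, and use Lemma 1.

In the second case of (c), both $\Phi$ and $\rho$ are positive. Repeat the argument for (b) with $\mathbf K^0=\mathbf B$ and with $\mathbf C^0$ the ones found by the list. Now (5) also forces $(\beta-\alpha)_+\to0$, so $\alpha\to1$. ∎

### B. Instantiations

*1) The cost of not knowing $\mathbf X$.* Let $t\sim c\,d\log(n/d)$ with $c>1/\phi(1)$. By counting, $c\ge1/\phi(1)$ is needed for decoding even when $\mathbf M$ is known. Theorem 2 places the sample threshold at
$$s^*=\frac{q\nu}{\min\{\phi(q),\ \phi(1)-1/c\}}\cdot\frac nd\log d .$$
By (8) and (F1), recovery requires $R_M\le\phi(q)$ even when $\mathbf X$ is given. Conversely, $R_M<\phi(q)$ suffices in that case. Indeed, each row is then a separate problem, so one may append simulated rows until Theorem 2(a) applies. Errors are exchangeable across rows, and for $q=1$ the known $\mathbf X$ fixes the permutation on all but $o(n)$ items.

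Hence not knowing $\mathbf X$ multiplies the sample threshold by $\max\{1,\phi(q)/(\phi(1)-1/c)\}$.

*2) The design used in [1].* For $p=1/d$ and $q=0.1$, we have $\phi(1)\approx0.658$ and $\phi(q)\approx0.128$. The formula gives the following asymptotic values.

| $c$ | below 1.52 | 1.6 | 1.7 | at least 1.89 |
|---|---|---|---|---|
| $s^*/((n/d)\log d)$ | no finite value | 3.05 | 1.44 | 0.78 |

*3) Boolean matrix factorization.* For $q=1$ and $\nu=\log2$, region (2) becomes
$$\lim\left(\frac{d\log_2(n/d)}t+\frac{np\log_2(1/p)}s\right)<1 .$$
The factors are thus recoverable, up to permutation, as soon as their total entropy is below one bit per entry of $\mathbf Y$.

## V. Conclusion

We determined the numbers of tests and samples needed to complete a Bernoulli measurement matrix from outcomes alone. The two counting bounds are the only obstructions, and the transition is all-or-nothing. The threshold for recovery with no errors and the behavior on the boundary of (2) are not settled here.

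## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Expose the columns of $\mathbf M$ and $\mathbf B$ indexed by $\mathbf x$. W.h.p. the set $Z_0$ of negative tests has size $(e^{-\nu}+o(1))t$. Also, w.h.p., for every $Q\subseteq\mathbf x$ the complement of $\mathbf B\odot Q$ has size $(e^{-\nu(1-q)|Q|/d}+o(1))t$. This follows from Hoeffding's inequality with deviation $tL^{-1/3}$ and a union bound over $2^d$ sets. In particular, $\mathbf x$ is a candidate.

Fix $\mathbf x'$ with $|\mathbf x'\setminus\mathbf x|=\alpha d$. Let $Z_1$ and $Z_2$ be the complements of $\mathbf B\odot\mathbf x'$ and $\mathbf B\odot(\mathbf x\cap\mathbf x')$. Then $Z_0\subseteq Z_2$, and given its size, $Z_1$ is a uniform subset of $Z_2$.

If $\mathbf x'$ is a candidate, then $|Z_1|\le(e^{-\nu(1-q)}+\delta)t$ and $Z_1$ contains $z=|Z_0|-\lfloor\delta t\rfloor$ elements of $Z_0$. For each allowed size, this has probability at most
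$$\binom{|Z_0|}{z}\binom{|Z_1|}{z}\Big/\binom{|Z_2|}{z}\le\exp\big(t[\phi(q)-\phi(q+\alpha(1-q))+\eta/2]\big).$$
The inequality holds uniformly in $\alpha$ for small $\delta$, by Stirling's formula and the definition of $\phi$.

By concavity, $\phi(q+\alpha(1-q))-\phi(q)\ge\alpha(\phi(1)-\phi(q))$. There are at most $2^d\binom n{\alpha d}\le\exp((\alpha R_X+o(1))t)$ choices of $\mathbf x'$. Markov's inequality and a union bound over $u=\alpha d$ finish the proof. ∎

*Proof of Lemma 2.* Conditions (R1)–(R3) follow from Chernoff bounds for binomial and hypergeometric variables.

For (R4) we use Seginer's theorem [18]. For a matrix with i.i.d. centered entries, the expected operator norm is at most an absolute constant times the sum of the expected largest Euclidean row norm and the expected largest Euclidean column norm. For $\mathbf A=\mathbf M+\mathbf B$ this bound is $O(\sqrt{np})$, and Markov's inequality gives (R4).

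We can obtain $\mathbf X^\top$ from an i.i.d. Bernoulli($d/n$) matrix by adding or deleting random ones in each row. W.h.p. the difference has absolute row sums $O(\sqrt{dL})$ and absolute column sums $O(L)$. Its squared operator norm is at most the product of these bounds, which is $o(d)$. So (R4) follows from Seginer's theorem again. ∎

## Appendix B. Proof of Lemma 4

Implicit constants may depend on $\varepsilon$. We draw a posterior copy of each $V_i$. The copy lies in $\mathbf y$ but mostly avoids $S_i$, so later columns must cover it. We measure the information that this requires, one column at a time.

**Step 1: posterior copies.** Put $I_i=I(V_i;J,\mathbf y\mid\mathcal P_{i-1},j_i)$. By data processing,
$$I_i\le H(\xi_i\mid\mathcal P_{i-1})-H(j_i\mid\mathcal P_{i-1})-H(\xi_i\mid\mathcal P_{i-1},J,\mathbf y).$$
Summing and using (3),
$$\sum_iI_i\le H(J,\mathbf y\mid\Sigma)-H(J\mid\mathbf A,\Sigma)\le H(\mathbf y\mid J,\Sigma)+O(d)=O(t). \tag{9}$$

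Given $(\mathbf A,J,\Sigma)$, draw sets $V_i'$ independently, each from the law of $V_i$ given $\mathcal G_i=(\mathcal P_{i-1},J,\mathbf y)$. Then $V_i'\subseteq\mathbf y\setminus(S_1\cup\dots\cup S_{i-1})$ and $|V_i'|\le c_0L$. The set is empty when $\mathbf A$ is not regular. By the chain rule,
$$I_i=I(V_i';\mathcal P_d\mid\mathcal P_{i-1},j_i)\ge\sum_{r>i}I(V_i';\xi_r\mid\mathcal P_{r-1}). \tag{10}$$

Let $N(\tau)=|\{i:\tau\in V_i'\}|$ and $\pi_i=\Pr(\tau\in V_i\mid\mathcal G_i)$. The $V_i$ are disjoint and the $\mathcal G_i$ form a filtration, so $\mathbb E[\sum_{r\ge i}\pi_r\mid\mathcal G_i]\le1$. Hence
$$\mathbb EN(\tau)^2=\mathbb E\sum_i\pi_i+2\,\mathbb E\sum_{i<r}\pi_i\pi_r\le3. \tag{11}$$

Let $\mathcal E_i$ be the event that $|V_i'\cap S_r|\ge m$ for some $r$. If $V_i'$ and $\mathcal P_d$ were independent given $(\mathcal P_{i-1},j_i)$, then (4) and (R1) would bound its probability by $d\,2^{c_0L}\exp(-L^{5/4})$. By (F2) and (9),
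$$\sum_i\Pr(\mathcal E_i)=O(t/L^{5/4})=o(d). \tag{12}$$

**Step 2: a telescoping sum.** Define functions on $\{0,1,2\}$ by
$$v_{i,d}(0)=\varepsilon e^{g_i},\qquad v_{i,d}(1)=e^{g_i},\qquad v_{i,d}(2)=1,$$
$$v_{i,r-1}(\sigma)=(1-p)v_{i,r}(\sigma)+\sum_{c=1}^2p_c\,v_{i,r}(\max(\sigma,c)).$$
All values lie in $[\varepsilon,1/\varepsilon]$. The choice of $g_i$ gives
$$v_{i,i}(0)=1-(1-p_2)^{d-i}+e^{g_i}\big[(1-p_2)^{d-i}-(1-\varepsilon)(1-p)^{d-i}\big]=1 .$$
For $r>i$, write $\sigma=\sigma_{r-1}(\tau)$ and set
$$\psi_{i,r}(\tau,c)=\frac{v_{i,r}(\max(\sigma,c))}{v_{i,r}(\sigma)},\qquad \kappa_{i,r}(\tau)=\sum_{c=1}^2p_c(\psi_{i,r}(\tau,c)-1).$$
Both are determined by $\mathcal P_{r-1}$. We have $\varepsilon^2\le\psi_{i,r}\le\varepsilon^{-2}$, $\psi_{i,r}(\tau,0)=1$ and $\kappa_{i,r}=O(p)$.

The recursion says that $1+\kappa_{i,r}(\tau)=v_{i,r-1}(\sigma)/v_{i,r}(\sigma)$. Therefore
$$\sum_{r>i}\big[\log\psi_{i,r}(\tau,A_{\tau j_r})-\kappa_{i,r}(\tau)\big]=\log\frac{v_{i,d}(\sigma_d(\tau))}{v_{i,i}(\sigma_i(\tau))}+O(p).$$
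For $\tau\in V_i'\setminus S_i$ we have $\sigma_i(\tau)=0$ and $\sigma_d(\tau)\ne0$. The right side is then $g_i\mathbb 1[\sigma_d(\tau)=1]+O(p)$. For $\tau\in V_i'\cap S_i$ it is $O(1)$, and $\mathbb E\sum_i|V_i'\cap S_i|=o(t)$ by (12).

Since $\sigma_d$ is determined by $(\Sigma,J,\mathbf y)$, the pairs $(V_i',\sigma_d)$ and $(V_i,\sigma_d)$ have the same law. We obtain
$$\mathbb E\sum_{i<r}\sum_{\tau\in V_i'}\big[\log\psi_{i,r}(\tau,A_{\tau j_r})-\kappa_{i,r}(\tau)\big]=\mathbb E\sum_ig_i|\{\tau\in V_i:\sigma_d(\tau)=1\}|+o(t). \tag{13}$$

**Step 3: most steps are good.** For $i<r$, let $\mu_{i,r}$ be the law of $V_i'$ given $\mathcal P_{r-1}$. Put $w_{i,r}(\tau)=\mu_{i,r}\{V:\tau\in V\}$ and $w_r=\sum_{i<r}w_{i,r}$. By (11) and Jensen's inequality, $\mathbb E\|w_r\|_2^2\le3t$. For an item $j$, define
$$\Lambda_r(j)=\sum_{i<r}\sum_\tau w_{i,r}(\tau)\big[\psi_{i,r}(\tau,A_{\tau j})-1-\kappa_{i,r}(\tau)\big],$$
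$$\Gamma_r(j)=\sum_{i<r}\mu_{i,r}\{V:|V\cap\operatorname{supp}\mathbf A(:,j)|\ge2\}.$$
Both vanish when $\mathbf A$ is not regular.

We can write $\Lambda_r(j)=\sum_{c=1}^2\sum_\tau f_c(\tau)(A^{(c)}_{\tau j}-p_c)$, where $f_c$ does not depend on $j$ and $|f_c|\le\varepsilon^{-2}w_r$. By (R4),
$$\mathbb E\,\frac1n\sum_j\Lambda_r(j)^2=O(tp\sqrt L)=O(L^{3/2}).$$
By (R1) and (R3),
$$\frac1n\sum_j\Gamma_r(j)=O\big(dL^2(p^2+L/n)\big)\le n^{-\Omega(1)}.$$

Call $j$ *good at step $r$* if $|\Lambda_r(j)|\le L^{0.9}$ and $\Gamma_r(j)\le\varepsilon^{2m}$. Since $\varepsilon^{2m}=n^{-o(1)}$, the expected fraction of items that are not good is $o(1)$, uniformly in $r$. Let $\chi_r$ indicate that $j_r$ is good. It is a function of $\mathcal P_r$, and Lemma 3 gives
$$\sum_r\Pr(\chi_r=0)=o(d). \tag{14}$$

**Step 4: the information at each step.** Apply (F3) to $I(V_i';\xi_r\mid\mathcal P_{r-1})$ with
$$F_{i,r}(V)=\chi_r\,\mathbb 1[|V\cap S_r|<m]\sum_{\tau\in V}\log\psi_{i,r}(\tau,A_{\tau j_r}).$$
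This gives
$$I(V_i';\xi_r\mid\mathcal P_{r-1})\ge\mathbb EF_{i,r}(V_i')-\mathbb E\int(e^{F_{i,r}}-1)\,d\mu_{i,r}. \tag{15}$$

Consider the second term. For $|V|\le c_0L$ and large $n$,
$$e^{F_{i,r}(V)}-1\le\chi_r\Big(\sum_{\tau\in V}(\psi_{i,r}(\tau,A_{\tau j_r})-1)+2\varepsilon^{-2m}\,\mathbb 1[|V\cap S_r|\ge2]\Big).$$
Indeed, equality holds if $\chi_r=0$ or $|V\cap S_r|\le1$. Otherwise the left side is at most $\varepsilon^{-2m}$, and the sum is at least $-c_0L\ge-\varepsilon^{-2m}$. Integrating and summing over $i<r$ for fixed $r$,
$$\sum_{i<r}\int(e^{F_{i,r}}-1)\,d\mu_{i,r}\le\chi_r\sum_{i<r}\sum_\tau w_{i,r}(\tau)\kappa_{i,r}(\tau)+L^{0.9}+2 .$$
The double sum has absolute value $O(dLp)=O(L)$. By (14), the second terms of (15) therefore total at most
$$\mathbb E\sum_{i<r}\sum_{\tau\in V_i'}\kappa_{i,r}(\tau)+o(t).$$

Now consider the first term. For a given $\tau$, the number $\log\psi_{i,r}(\tau,A_{\tau j_r})$ is nonzero only when $\sigma_r(\tau)$ increases. This happens at most twice, and only when $\tau\in S_r$. Let $Z=\bigcup_{r:\chi_r=0}S_r$. Removing both indicators from all the $F_{i,r}(V_i')$ changes their sum by at most
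$$O(L)\sum_i\mathbb 1[\mathcal E_i]+O(1)\sum_{\tau\in Z}N(\tau).$$
The first part has mean $o(t)$ by (12). We have $\mathbb E|Z|=o(t)$ by (14), so the second part has mean $o(t)$ by (11) and the Cauchy–Schwarz inequality.

Thus the sum of the left sides of (15) is at least the left side of (13), minus $o(t)$. Together with (9) and (10), this proves the lemma. ∎

## Appendix C. Proof of Proposition 1

Let $\iota$ indicate that $\mathbf A$ is regular, and put $\Sigma_l=(\iota,\mathbf B,\mathbf K,\mathbf c_{<l},\mathbf y_{<l})$.

**Step 1: the samples stay nearly uniform.** Let $\Pi$ record which nonzero entries of $\mathbf A$ lie in $\mathbf K$, and which positions of each $J_l$ lie in $\mathbf c_l$. This takes one bit per entry or position, so $H(\Pi\mid\mathbf A)=O(sd)$. Since $\Sigma_l$ is a function of $(\mathbf A,\Pi,J_{<l})$,
$$\sum_lH(J_l\mid\mathbf A,\Sigma_l)\ge H(J_1,\dots,J_s\mid\mathbf A,\Pi)\ge sdL-O(sd). \tag{16}$$
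Hence (3) holds for $J=J_l$ and $\Sigma=(l,\Sigma_l)$, where $l$ is uniform and independent of everything else.

**Step 2: reduction to Lemma 4.** Put $W=(\iota,\mathbf B,\mathbf K)$. Then
$$H(\mathbf A,\mathbf X\mid W,\mathbf C,\mathbf Y)=H(\mathbf A,\mathbf X,\mathbf C\mid W)-\sum_lH(\mathbf c_l,\mathbf y_l\mid\Sigma_l).$$
The first term is at most $H(\mathbf A\mid\mathbf B,\mathbf K)+s\log\binom nd+sd$. Each summand satisfies
$$H(\mathbf c_l,\mathbf y_l\mid\Sigma_l)\ge H(\mathbf x_l\mid\Sigma_l)+H(\mathbf y_l\mid J_l,\Sigma_l)-H(\mathbf x_l\mid\mathbf B,\mathbf c_l,\mathbf y_l).$$
Subtracting $s\log d!$ from (16) gives $\sum_lH(\mathbf x_l\mid\Sigma_l)\ge s\log\binom nd-O(sd)$. Since $sd=o(ts)$ and $\iota$ is one bit, it remains to prove
$$\sum_lH(\mathbf y_l\mid J_l,\Sigma_l)\ge\beta\phi(q)ts-o(ts). \tag{17}$$

**Step 3: saturation implies (4).** Let $U_j=\{\tau:A_{\tau j}\ne0,\ (\tau,j)\notin\mathbf K\}$. Fix $l$ and $i$, and use the notation of Section II-B for sample $l$. For each item $j$, let $\mathcal L_j$ be the list of $m$-sets $T$ with
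$$\Pr(T\subseteq U_{j_i}\mid\mathcal P_{i-1},j_i=j)>\exp(-L^{5/4}).$$
The list is empty if $\iota=0$ or the conditioning has probability zero. All lists are determined by $\mathcal P_{i-1}$. By (R1), $|\mathcal L_j|\le2^{c_0L}\exp(L^{5/4})$.

Call $j$ *exposed* if $U_j$ contains a member of $\mathcal L_j$, and let $n^*$ count the exposed items. Form $\mathbf K^+$ by adding the first such member to column $j$ of $\mathbf K$, for every exposed $j$.

Given $(\mathbf B,\mathbf K,\mathbf C,\mathbf Y)$, we describe $\mathbf K^+$ as follows. First give $\iota$. If $\iota=1$, give $\xi_1,\dots,\xi_{i-1}$ and $n^*$, which costs $O(dL^2)$. Then give each exposed item and an index in its list, at cost $O(L^{5/4})$ per item. Saturation implies
$$L^{2/3}m\,\mathbb En^*\le O(dL^2)+O(L^{5/4})\,\mathbb En^* .$$
As $L^{2/3}m\ge L^{4/3}$, we get $\mathbb En^*=O(dL^{2/3})=o(n)$, uniformly in $l$ and $i$. By Lemma 3, the expected number of pairs $(l,i)$ for which $j_i$ is exposed is $o(sd)$.

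Let $V_i=\emptyset$ if $\iota=0$ or $j_i$ is exposed. Otherwise let $V_i=U_{j_i}\setminus(S_1\cup\dots\cup S_{i-1})$. This set contains no member of $\mathcal L_{j_i}$, so (4) holds.

**Step 4: evaluating the gain.** Adding the sample index to the notation, define
$$\omega(\tau,j)=\sum_{l}\sum_ig_i\,\mathbb 1[j_{l,i}=j,\ \sigma_{l,i-1}(\tau)=0,\ \sigma_{l,d}(\tau)=1].$$
Each exposed position loses at most $O(L)$ in Lemma 4. Therefore
$$\sum_lH(\mathbf y_l\mid J_l,\Sigma_l)\ge\mathbb E\Big[\iota\sum_{(\tau,j)\in\operatorname{supp}\mathbf A\setminus\mathbf K}\omega(\tau,j)\Big]-o(ts). \tag{18}$$

The weights $\omega$ do not involve $\mathbf K$ or $\mathbf C$. Condition on a regular $\mathbf A$ with $A_{\tau j}=1$. Then $\omega(\tau,j)$ is a sum of $s$ independent bounded nonnegative terms. By (R2), the indicator at position $i$ has probability
$$\frac1n\Big(e^{-\nu i/d-\nu(1-q)(1-i/d)}+o(1)\Big).$$
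So $\omega(\tau,j)$ has mean $(\lambda_\varepsilon+o(1))b$ and variance $O(b)$, where
$$\lambda_\varepsilon=\int_0^1e^{-\nu(1-qw)}\log\frac1{1-(1-\varepsilon)e^{-\nu qw}}\,dw .$$
It follows that
$$\mathbb E\Big[\iota\sum_{A_{\tau j}=1}|\omega(\tau,j)-\lambda_\varepsilon b|\Big]=o(ts).$$
Also $\mathbb E[(1-\iota)|\operatorname{supp}\mathbf A|]=o(nL)$, by (R2) and the assumption on the mean support size.

Hence, however $\mathbf K$ was chosen, the right side of (18) equals $\beta q\nu\lambda_\varepsilon ts+o(ts)$. By (1) and monotone convergence, $\lambda_\varepsilon\to\phi(q)/(q\nu)$ as $\varepsilon\to0$. This proves (17). ∎

## Appendix D. Proof of Theorem 2(a)

Here $R_X<\phi(1)$. For a sample $\mathbf x$ and $j\in\mathbf x$, let $P_j$ be the set of tests whose only defective item is $j$. Put $a_0=ae^{-\nu}$. Each $|P_j|$ is binomial with mean $(1+o(1))a_0$. Thus, for fixed $r$,
$$\mathbb E\sum_{j\in\mathbf x}\big||P_j|-a_0\big|=o(t),\qquad\mathbb E\sum_{j\in\mathbf x}|P_j|^r=(1+o(1))da_0^r. \tag{19}$$

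**Lemma 5.** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $d$-set $\tilde{\mathbf x}$ whose outcome $\tilde{\mathbf y}=\mathbf M\odot\tilde{\mathbf x}$ has $|\tilde{\mathbf y}\triangle\mathbf y|\le\delta t$ satisfies*
$$\Big|(\mathbf y\setminus\tilde{\mathbf y})\,\triangle\bigcup_{j\in\mathbf x\setminus\tilde{\mathbf x}}P_j\Big|\le\varepsilon a_0|\mathbf x\setminus\tilde{\mathbf x}| .$$

*Proof.* Let $u=|\mathbf x\setminus\tilde{\mathbf x}|$; the case $u=0$ is trivial. By Lemma 1 with $q=0$, we can ensure $u\le\alpha_0d$ for any prescribed $\alpha_0>0$.

Every test counted on the left contains at least two items of $\mathbf x\triangle\tilde{\mathbf x}$. For a fixed set of $2u$ items, the number of tests containing two of them is binomial with mean at most $2tu^2p^2$. It exceeds $\varepsilon a_0u$ with probability at most $(O(\alpha_0/\varepsilon))^{\varepsilon a_0u}$. This is at most $n^{-3u}$ for small $\alpha_0$. Take a union bound over all such sets and all $1\le u\le\alpha_0d$. ∎

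Let $(\mathbf M',\mathbf X')$ be drawn from the posterior given $(\mathbf G,\mathbf Y)$. Then $(\mathbf M',\mathbf X',\mathbf G)$ has the same law as $(\mathbf M,\mathbf X,\mathbf G)$, and $\mathbf M'\odot\mathbf X'=\mathbf Y$. Write $M_j$ and $M_j'$ for columns, and $P_j'$ for the analogue of $P_j$.

Fix an integer $r>1+2/\theta$. Since $n^2(tp^2)^{r-1}\to0$, w.h.p. no two columns of $\mathbf M$ share $r-1$ tests, and likewise for $\mathbf M'$. Call an $r$-tuple of tests *split* if no column of $\mathbf M$ contains it. We show that few tuples within columns of $\mathbf M'$ are split.

**Step 1: a sample is nearly independent of both matrices.** Choose a small $\eta>0$ such that (2) still holds with $s_0=\lfloor(1-\eta)s\rfloor$ samples. By independence of the samples and Theorem 1,
$$\sum_{l>s_0}I(\mathbf x_l;\mathbf M,\mathbf M')\le I(\mathbf X_{>s_0};\mathbf M'\mid\mathbf M,\mathbf G,\mathbf X_{\le s_0})\le H(\mathbf M'\mid\mathbf G,\mathbf Y_{\le s_0})=o(ts).$$
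The samples are exchangeable. Hence, for any fixed column $(\mathbf x,\mathbf x',\mathbf y)$ of $(\mathbf X,\mathbf X',\mathbf Y)$,
$$I(\mathbf x;\mathbf M,\mathbf M')=o(t). \tag{20}$$

**Step 2: resampling part of a sample.** Fix a small $\varepsilon>0$, take $\delta$ from Lemma 5, and let $\gamma=\min\{1/2,\delta/(3\nu)\}$. Choose a uniform subset $Z\subseteq\mathbf x$ of size $\lceil\gamma d\rceil$. Let $(\tilde{\mathbf x},\tilde{\mathbf x}')$ be a conditionally independent copy of $(\mathbf x,\mathbf x')$ given $(\mathbf M,\mathbf M',\mathbf x\setminus Z)$. Then $\mathbf x\setminus\tilde{\mathbf x}\subseteq Z$, and we may set
$$\tilde{\mathbf y}=\mathbf M\odot\tilde{\mathbf x}=\mathbf M'\odot\tilde{\mathbf x}',\qquad\mathcal D=\mathbf y\setminus\tilde{\mathbf y}.$$

W.h.p. $|\mathcal D|\le\sum_{j\in Z}|M_j|=(\gamma\nu+o(1))t$. By symmetry the same bound holds for $\tilde{\mathbf y}\setminus\mathbf y$. So Lemma 5 applies to both factorizations.

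By data processing and (20), $I(Z;\tilde{\mathbf x}\mid\mathbf x\setminus Z)=o(t)$. Under conditional independence, the event $|Z\cap\tilde{\mathbf x}|\ge\zeta d$ would have probability at most $2^d(2d/n)^{\zeta d}=e^{-\Omega(t)}$, for each fixed $\zeta>0$. By (F2), w.h.p. $|\mathbf x\setminus\tilde{\mathbf x}|=(\gamma-o(1))d$.

Lemma 5 and (19) for $(\mathbf M,\mathbf x)$ now give $|\mathcal D|\ge(1-\varepsilon-o(1))\gamma da_0$. For $(\mathbf M',\mathbf x')$ and $Z'=\mathbf x'\setminus\tilde{\mathbf x}'$, they give
$$|\mathcal D|\le(1+\varepsilon)a_0|Z'|+o(t),\qquad\sum_{j\in Z'}|P_j'\cap\mathcal D|\ge(1-\varepsilon)a_0|Z'|-o(t).$$
Thus $|Z'|\ge(1-2\varepsilon-o(1))\gamma d$. By convexity, w.h.p.
$$\sum_{j\in\mathbf x'}|P_j'\cap\mathcal D|^r\ge(1-(r+2)\varepsilon-o(1))\,\gamma da_0^r. \tag{21}$$

Next condition on $(\mathbf M,\mathbf M',\mathbf x,\mathbf x')$ and take a tuple in $(P_j')^r$. All its tests are positive. If the tuple lies in $\mathcal D$, then $Z$ contains every item of $\mathbf x$ that $\mathbf M$ places in one of these tests. There is at least one such item, and there are at least two if the tuple is split. The probability is therefore at most $\gamma+o(1)$, and at most $\gamma^2+o(1)$ for a split tuple.

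Let $\pi da_0^r$ be the expected number of split tuples in the sets $(P_j')^r$, $j\in\mathbf x'$. Taking expectations in (21) and using (19),
$$(1-(r+2)\varepsilon)\gamma\le\gamma-(\gamma-\gamma^2)\pi+o(1).$$
So $\pi\le2(r+2)\varepsilon+o(1)$. Since $\pi$ does not depend on $\varepsilon$, we have $\pi\to0$.

**Step 3: matching the columns.** Sum Step 2 over all samples. The expected number of triples $(l,j,T)$ with $j\in\mathbf x_l'$ and $T$ a split tuple in the corresponding $(P_j')^r$ is $o(b\,nL^r)$.

Condition on $\mathbf M'$, whose rows w.h.p. have weight at most $2np$ and whose columns w.h.p. satisfy (R1). For $T\in(M_j')^r$, the number of $l$ with $j\in\mathbf x_l'$ and $T\in(P_j')^r$ is binomial with mean $\Omega(b)$. So all but $o(nL^r)$ pairs $(j,T)$ are counted $\Omega(b)$ times. It follows that, w.h.p., only $o(nL^r)$ pairs $(j,T)$ with $T\in(M_j')^r$ are split.

Hence, for all but $o(n)$ items $j$, we have $|M_j'|=(1+o(1))a$ and only $o(L^r)$ tuples in $M_j'$ are split. By averaging, some $r-1$ distinct tests in $M_j'$ have only $o(L)$ split extensions within $M_j'$. These tests lie in a unique column $M_{f(j)}$. Therefore $|M_j'\setminus M_{f(j)}|=o(L)$.

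Columns of $\mathbf M'$ have bounded pairwise intersections. By (R1), each item thus has $O(1)$ preimages under $f$. It has at most one if its column in $\mathbf M$ has weight $(1+o(1))a$, which holds for all but $o(n)$ items. After discarding $o(n)$ further items, $f$ is injective and $|M_j'\triangle M_{f(j)}|=o(L)$. Extend $f$ to a permutation. By (R1),
$$\sum_j|M_j'\triangle M_{f(j)}|=o(nL).$$

If $q<1$, all but $o(n)$ columns have $\Omega(L)$ visible ones, and these lie in $M_j\cap M_j'$. For each such $j$ that was not discarded, $|M_j\cap M_{f(j)}|\ge r-1$, so $f(j)=j$. We may then take $f$ to be the identity.

**Step 4: recovering the samples.** Relabel the items of $(\mathbf M',\mathbf X')$ by $f$. W.h.p. each item occurs in $O(L)$ samples of $\mathbf X'$, so
$$|(\mathbf M\odot\mathbf X')\triangle\mathbf Y|\le O(L)\,|\mathbf M\triangle\mathbf M'|=o(ts).$$
For every fixed $\delta$, all but $o(s)$ of the $\mathbf x_l'$ are therefore $\delta$-candidates in the sense of Definition 1 with $q=0$. The event of Lemma 1 also holds for all but $o(s)$ samples, w.h.p. Since $R_X<\phi(1)$, we obtain $|\mathbf X\triangle\mathbf X'|=o(sd)$ w.h.p.

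Both error counts, divided by $nL$, have bounded second moments. The bounds therefore hold in expectation as well. ∎
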